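# Ergodicity of the Metropolized Gibbs sampler for estimating weighted sums in Winnow with application to Ising models

Claude

*Autonomous unpublished manuscript*

**Abstract** The weighted sums of Winnow have been estimated with a Metropolized Gibbs sampler, which proposes to flip each attribute in a fixed order. We ask after which sequences of mistakes this sampler is ergodic, and what it computes when it is not. The answer depends on the number of attributes in which an earlier mistake can disagree with the current example. When this number is two, the distributions are Ising models, and we determine the communicating classes for every graph, all couplings and fields, and every update order. On a connected graph, all states outside deterministic orbits of period two form one class, unless the model is a ring with no field and couplings of equal magnitude. Deciding ergodicity is then coNP-complete. When the number is five, deciding ergodicity is PSPACE-complete. An ergodic chain can then need $2^{\Omega(n/\log n)}$ sweeps of burn-in where the Gibbs sampler needs $O(1)$.

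**Keywords** Winnow · Markov chain Monte Carlo · Ergodicity · Ising model

## 1 Introduction

Tao and Scott (2008) compared several Markov chains for estimating the weighted sum of Winnow when its inputs are all possible terms of a DNF formula. One of the two most accurate was the Metropolized Gibbs sampler, which on their state space is the Metropolis algorithm with a fixed update order. They take its ergodicity as given. However, this sampler always accepts a move between two states of equal weight, and such *ties* can trap it. Winnow's weights are integer powers of one learning rate, so ties are common.

We ask after which sequences of mistakes the sampler is ergodic, and what its estimate converges to otherwise. First we describe its communicating classes by an undirected graph that does not depend on the learning rate. This shows that ergodicity fails whenever all earlier mistakes are far from the current example.

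Our main result concerns mistakes that disagree with the current example in at most two attributes. Winnow's distribution is then an Ising model, and the sampler is the usual sequential Metropolis sweep. The best general criterion we know of requires that *every* attribute be free of ties (Brügge et al. 2021). We give all the communicating classes and an exact criterion. In particular, on a connected graph *one* tie-free attribute suffices, and so does one nonzero field.

We also show that no comparable description exists for five attributes, unless PSPACE = coNP. In that case it is PSPACE-hard to tell a sampler that converges to the weighted sum from one whose limit is exponentially too small.

Section 2 reviews related work, and Sect. 3 defines the sampler and finds its classes. Section 4 treats Ising models, Sect. 5 gives the complexity results, and Sect. 6 lists open problems.

## 2 Related work

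### 2.1 Fixed-order samplers

The Metropolized Gibbs sampler is due to Liu (1996), whose efficiency theorem concerns random update orders. That fixed-order Metropolis sweeps can be reducible has been known since Friedberg and Cameron (1970). Brügge et al. (2021) proved that the sweep is ergodic if there are no ties, and that accepting ties with probability 1/2 always restores ergodicity. For the unmodified rule they found numerically that the $3\times3$ Ising model is ergodic with free boundary and reducible with periodic boundary. Both models have ties. We borrow from their proof the device of running two sweeps with a single rejection.

For the Gibbs sampler, fixed and random orders have polynomially related mixing times (Gaitonde and Mossel 2024). Kwon (2026) compares the two orders for other coordinate updates in terms of a local contraction coefficient. A tie makes that coefficient equal to 1.

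### 2.2 Connectivity problems

Gopalan et al. (2009) proved that connectivity of the solution graph of a 3-CNF formula is PSPACE-complete. We use their idea of a machine that restarts when a clock expires. We also use the observation of Lewis and Papadimitriou (1982) that a deterministic computation can safely be run in both directions. Bhatnagar et al. (2011) proved hardness of diagnosing convergence for chains given by arbitrary circuits. Here the transition rule is fixed and every state has positive probability.

Section 4 leads to a game in which one reverses all edges at a vertex of an oriented graph. When only sources and sinks may be reversed, the circulations around cycles are invariant (Pretzel 1986). In our game any unbalanced vertex may be reversed, and we show that the invariant survives only on a ring.

## 3 The Metropolized Gibbs sampler for Winnow

### 3.1 Tao and Scott's sampler

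Winnow (Littlestone 1988) starts with all weights equal to 1. It predicts 1 when the total weight of the terms satisfied by the example reaches a threshold $\theta$. After a mistake it multiplies the weights of those terms by $\alpha>1$ (a promotion) or by $1/\alpha$ (a demotion). We treat $\alpha$ as a constant.

Let the current example have $n$ specified attributes. We write a term that it satisfies as a *state* $x\in\{\pm1\}^n$, with $x_v=+1$ if the term leaves attribute $v$ unconstrained. The empty term, or *origin*, is the all-plus state. Put $q_v=(1+x_v)/2$.

Suppose Winnow has made $m$ mistakes. Let $\sigma_j=\pm1$ record whether mistake $j$ caused a promotion or a demotion. Let $B_j$ be the set of those $n$ attributes on which its example disagrees with the current one. Then $x$ has weight $\alpha^{\varpi(x)}$, where

$$\varpi(x)=\sum_{j=1}^m\sigma_j\prod_{v\in B_j}q_v .$$

We call the list of pairs $(\sigma_j,B_j)$ a *history*, and $\max_j|B_j|$ its *order*. Any multilinear integer polynomial of degree $k$ in the $q_v$ gives a history of order $k$, with $m$ equal to the sum of the absolute values of its coefficients.

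**Lemma 1** *Every history occurs in a run of Winnow on $O(n+m)$ attributes, for a suitable threshold and a target consisting of one literal.*

*Proof* Use monotone terms. Add a target attribute and a block of $D=n+2+\lceil2m\log_2\alpha\rceil$ further attributes, all off in the current example. Set $\theta=2^{n+2}\alpha^m$.

In example $j$, turn on the original attributes outside $B_j$. Also turn on the target attribute if $\sigma_j=1$, and the block if $\sigma_j=-1$. All weights stay in $[\alpha^{-m},\alpha^m]$. So a positive example has weighted sum at most $2^{n+1}\alpha^m<\theta$, and a negative example has weighted sum at least $2^D\alpha^{-m}\ge\theta$. Each example is therefore a mistake of the required kind. □

Let $W(\alpha)=\sum_x\alpha^{\varpi(x)}$ and $\pi_\alpha(x)=\alpha^{\varpi(x)}/W(\alpha)$. Following Chawla et al. (2004), one chooses rates $1=\alpha_1<\dots<\alpha_r=\alpha$, with $\alpha_2=1+1/m$. For each $i\ge2$ one runs a chain for $\pi_{\alpha_i}$ and takes the sample mean $X_i$ of $(\alpha_{i-1}/\alpha_i)^{\varpi}$. The estimate is $\hat W=2^n\prod_{i\ge2}X_i^{-1}$.

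Write $x^v$ for $x$ with coordinate $v$ flipped, and similarly $x^{uv}$ and $x^B$. Write $x^{[v]}$ for $x$ with coordinates $1,\dots,v$ flipped. A *sweep* of the Metropolized Gibbs sampler visits $v=1,\dots,n$ and replaces the current state $x$ by $x^v$ with probability

$$\min\{1,\alpha_i^{\varpi(x^v)-\varpi(x)}\}.$$

Samples are taken at the ends of sweeps. A sweep preserves $\pi_{\alpha_i}$, and we call the sampler *ergodic* if the sweep is irreducible and aperiodic. These definitions make sense for any real function $\varpi$.

### 3.2 Communicating classes

If every proposal is accepted, two sweeps lead from $x$ through $-x$ and back to $x$. We say that $v$ is *blocked* at $x$ if both flips of $v$ on this round trip are ties:

$$\varpi(x^{[v-1]})=\varpi(x^{[v]})\quad\text{and}\quad\varpi(-x^{[v-1]})=\varpi(-x^{[v]}).\tag{1}$$

Otherwise $v$ is *free* at $x$. Condition (1) is unchanged when $x$ is replaced by $x^v$ or by $-x$.

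Let $\Gamma$ be the graph on $\{\pm1\}^n$ that joins $x$ to $x^v$ whenever $v$ is free at $x$. A state is *frozen* if every attribute is blocked there. From a frozen state the sampler alternates between $x$ and $-x$ forever.

**Theorem 2** *Let $C$ be the component of $\Gamma$ containing $x$. The states reachable from $x$ in an even number of sweeps are exactly those of $C$, and the communicating class of $x$ is $K=C\cup(-C)$. The sampler is ergodic if and only if $\Gamma$ is connected. If all chains start in $K$, then as the sample sizes grow,*

$$\hat W\to\frac{2^n}{|K|}\sum_{y\in K}\alpha^{\varpi(y)}\quad\text{almost surely.}\tag{2}$$

*Proof* If the state after $v$ steps of the first sweep is $s$, call $s^{[v]}$ its *label*. In the second sweep use $-s^{[v]}$. The label equals the state before the first sweep and after the second.

An acceptance leaves the label unchanged. A rejection at $v$ flips coordinate $v$ of the label, and is possible only if one of the equalities in (1) fails at the label. So the label moves along edges of $\Gamma$.

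Conversely, let $\{y,y^v\}$ be an edge of $\Gamma$. Exchanging $y$ and $y^v$ exchanges the two sides of the failed equality. Hence from one of the two ends, two sweeps with a single rejection lead to the other. Reachability is symmetric in a finite chain with a positive stationary distribution. This proves the first claim.

The second claim follows because one sweep maps $C$ into $-C$ and can take $y$ to $-y$. Every state can return to itself in two sweeps, so the sampler is aperiodic on $K$ exactly when $C=-C$. This gives the criterion for ergodicity.

Finally, put $W_K(\alpha)=\sum_{y\in K}\alpha^{\varpi(y)}$. The ergodic theorem gives $X_i\to W_K(\alpha_{i-1})/W_K(\alpha_i)$, and the product telescopes. □

The graph $\Gamma$ is the same for all the rates $\alpha_i$. So parallel tempering does not repair the sampler: if all chains start in $K$, swapping their states between sweeps keeps them in $K$.

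**Corollary 3** *If $|B_j|\ge d$ for all $j$, then at least a fraction $1-2nm2^{-d}$ of the states are frozen. In particular, the sampler is not ergodic if $d>\log_2(2nm)$.*

*Proof* For uniform $x$, each of the $2n$ states on its round trip is uniform, and so is satisfied by example $j$ with probability at most $2^{-d}$. If none of these events occurs, then $\varpi=0$ on the whole round trip. □

## 4 Histories of order two

### 4.1 The classification

A history of order two has

$$\varpi(x)=\text{const}+\sum_vh_vx_v+\sum_{u<v}J_{uv}x_ux_v .$$

In this section the fields $h_v$ and couplings $J_{uv}$ may be any real numbers. The numbering of the attributes is arbitrary, so every update order is covered.

Let $G$ be the graph on the attributes whose edges are the pairs with $J_{uv}\ne0$, and let $N(v)$ be the set of neighbors of $v$. We call the model a *uniform ring* if $G$ is a cycle, all fields vanish, and all couplings have the same absolute value.

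For $u<v$ define $f_{uv}(x)=J_{uv}x_ux_v$ and $f_{vu}(x)=-f_{uv}(x)$. We regard $f_{uv}$ as a flow from $u$ to $v$, and write $d_v(x)=\sum_uf_{vu}(x)$ for the net flow out of $v$. The differences between the two sides of the equalities in (1) are $2(d_v(x)\pm h_vx_v)$. Therefore

$$v\text{ is blocked at }x\iff h_v=0\text{ and }d_v(x)=0.$$

Flipping $v$ reverses the flow on all edges at $v$. We will use two consequences.

- **(F1)** Whether $v$ is blocked depends only on the coordinates in $N(v)$.
- **(F2)** Let $v$ be blocked at $x$, and let $v\notin B$. Then $v$ is blocked at $x^B$ if and only if $\sum_{u\in B}f_{vu}(x)=0$. In particular, flipping one neighbor frees $v$.

**Theorem 4** *Let $G$ be connected and $n\ge2$.*

*(a) If the model is not a uniform ring, then the unfrozen states form a single component of $\Gamma$, of diameter at most $n(6n+17)$.*

*(b) For a uniform ring, let $c(x)$ be the number of edges whose flow is clockwise. States with $c(x)\in\{0,n\}$ are frozen, and every other nonempty level set of $c$ is a component of $\Gamma$.*

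For a cube edge $e=\{x,x^v\}$, call $v$ its *direction*. Let $\lambda(e)\le\infty$ be the distance in $\Gamma$ between its ends. We will show that a large value of $\lambda$ between unfrozen states forces some vertex to look like a vertex of a ring, and that this property spreads through $G$.

**Lemma 5** *Let $e=\{x,y\}$ have direction $v$ and $\lambda(e)>3$. Then each $u\in N(v)$ is blocked at exactly one end of $e$, and $\{x^u,y^u\}$ is an edge of $\Gamma$. If $u$ is blocked at $x$, then $\lambda(\{x,x^u\})\ge\lambda(e)-2$.*

*Proof* Since $v$ is blocked at $x$, it is free at $x^u$ by (F2). So $\{x^u,y^u\}$ is an edge of $\Gamma$. By (F2) again, $u$ is not blocked at both ends of $e$. If it were free at both, then $x,x^u,y^u,y$ would be a path of length 3. If $u$ is blocked at $x$, then $x^u,y^u,y$ is a path, which gives the last claim. □

Call an edge with $\lambda>3$ *split* if each of its ends blocks at least one neighbor of its direction.

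**Lemma 6** *Let $e=\{x,y\}$ be split, with direction $v$. Let $a,b\in N(v)$, with $a$ free at $x$ and $b$ free at $y$.*

*(a) If $\lambda(e)>7$, then $a$ and $b$ are not adjacent, $v$ is blocked at $x^{ab}$, and $f_{va}(x)=-f_{vb}(x)$.*

*(b) If $\lambda(e)>13$, then $N(v)=\{a,b\}$.*

*Proof* (a) By Lemma 5, $a$ is blocked at $y$ and $b$ is blocked at $x$. Also $\Gamma$ contains the paths $x,x^a,y^a$ and $y,y^b,x^b$.

Suppose $a$ and $b$ are adjacent. By (F2), $\Gamma$ then contains the paths $x,x^a,x^{ab}$ and $y,y^b,y^{ab}$. Each of the cube edges

$$\{x^{ab},y^{ab}\},\qquad\{y^a,y^{ab}\},\qquad\{x^{ab},x^b\}$$

would complete a path of length 5 from $x$ to $y$, so none of them is in $\Gamma$. Thus $v$ is blocked at $x$ and $x^{ab}$, $b$ is blocked at $x$ and $x^{va}$, and $a$ is blocked at $y$ and $y^{vb}$. With all flows evaluated at $x$, (F2) gives

$$f_{va}+f_{vb}=0,\qquad f_{bv}+f_{ba}=0,\qquad -f_{av}+f_{ab}=0.$$

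By antisymmetry the last two equations give $f_{va}+f_{vb}=-2f_{ab}\ne0$, which contradicts the first.

So $a$ and $b$ are not adjacent. By (F1), $\Gamma$ contains the paths $x,x^a,y^a,y^{ab}$ and $y,y^b,x^b,x^{ab}$. Hence the edge $e'=\{x^{ab},y^{ab}\}$ has $\lambda(e')\ge\lambda(e)-6>1$. So $v$ is blocked at $x^{ab}$, and (F2) gives $f_{va}(x)=-f_{vb}(x)$.

(b) Now $\lambda(e')>7$. By (F1), $a$ is free at $x^{ab}$ and $b$ is free at $y^{ab}$. So $e'$ is split, and part (a) applies to it.

Suppose $v$ has a third neighbor $c$. By symmetry we may assume that $c$ is free at $x$. Part (a) for $e$ and the pair $c,b$ shows that $c$ is not adjacent to $b$ and that $f_{vc}(x)=-f_{vb}(x)$. Therefore $f_{vc}(x^{ab})=f_{vb}(x^{ab})\ne0$.

By part (a) for $e'$, it follows that $c$ cannot be free at $x^{ab}$. So $c$ is blocked at $x^{ab}$ and free at $y^{ab}$. Its status differs at $x$ and $x^{ab}$, so by (F1) it is adjacent to $a$. This contradicts part (a) for $e'$ and the pair $a,c$. □

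**Lemma 7** *Let $e$ be split, with direction $v$ and $\lambda(e)>17$. Then each neighbor of $v$ is the direction of a split edge with $\lambda\ge\lambda(e)-4$.*

*Proof* Use the notation of Lemma 6, so that $N(v)=\{a,b\}$. Consider the edges $e_1=\{y,y^a\}$ and $e_2=\{y^b,y^{ab}\}$, both of direction $a$. Lemma 5 gives $\lambda(e_1)\ge\lambda(e)-2$. Since $b$ is free at both ends of $e_1$, we have $\lambda(e_2)\ge\lambda(e)-4$.

Suppose the claim fails for $a$, so that neither edge is split. The neighbor $v$ of $a$ is blocked at $y$ and at $y^{ab}$. Hence every $c\in N(a)$ is blocked at both of these states, and (F2) gives $f_{ca}(y)+f_{cb}(y)=0$. It follows that $N(a)\subseteq N(b)$ and

$$\sum_{c\in N(a)}f_{bc}(y)=-d_a(y)=0.$$

But $b$ is blocked at $x$ and free at $y$, so $h_b=0$ and $d_b(y)\ne0$. Thus $N(a)\subsetneq N(b)$.

A failure for $b$ would give the opposite strict inclusion, so the claim holds for $b$. Then Lemma 6(b) gives $|N(b)|=2$, and so $N(a)=\{v\}$. A vertex with one neighbor is never blocked, yet $a$ is blocked at $y$. This contradiction proves the claim for $a$, and the claim for $b$ follows by symmetry. □

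*Proof of Theorem 4* (a) Suppose a cube edge $e$ of direction $v$ has two unfrozen ends and $\lambda(e)>6n+17$. We first find a split edge with $\lambda>4n+17$.

If $e$ is not itself split, then one of its ends, say $x$, blocks $v$ and all of $N(v)$. Let $v=v_0,v_1,\dots,v_j$ be a shortest path in $G$ to a vertex that is free at $x$. Then $2\le j<n$. Repeated use of Lemma 5 gives $\lambda(\{x,x^{v_i}\})\ge\lambda(e)-2i$ for $i<j$. The edge with $i=j-1$ is split, because $v_{j-2}$ is blocked at $x$ and $v_j$ is not.

Since $G$ is connected, Lemma 7 now shows that every vertex is the direction of a split edge with $\lambda>17$. By Lemma 6, every vertex has zero field and exactly two couplings, of equal absolute value. So the model is a uniform ring, contrary to assumption. We conclude that $\lambda(e)\le6n+17$ for every cube edge with unfrozen ends.

Now join two unfrozen states by a cube path of length at most $n$. By (F2), no two frozen states are adjacent in the cube. If $z$ is frozen and $u,u'$ are adjacent in $G$, then $z^u,z^{uu'},z^{u'}$ is a path in $\Gamma$. Hence any two cube neighbors of $z$ are within distance $2n$ in $\Gamma$. We bypass each frozen state in this way and replace each remaining cube edge by a path of length at most $6n+17$.

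(b) On a uniform ring, a vertex is free exactly when it is a source or a sink. Flipping it exchanges a clockwise edge with an adjacent counterclockwise edge. These exchanges preserve $c$ and connect all orientations with the same $c$.

An orientation determines $x$ up to sign. If $0<c<n$, the orientation is acyclic. Flip all vertices in topological order. Each is a source when its turn comes, so $x$ is connected to $-x$. □

### 4.2 Consequences for the sampler

**Corollary 8** *For order two, the sampler is ergodic if and only if no component of $G$, taken as a model by itself, is a uniform ring or has a frozen state. In particular, it is ergodic if each component contains a vertex that has a nonzero field or has no ties.*

*Proof* By (F1), $\Gamma$ is the Cartesian product of the corresponding graphs for the components of $G$. A component with one vertex gives a connected factor exactly when it has no frozen state. For larger components apply Theorem 4, noting that on a ring $c$ takes all values of one parity and so is not constant. A vertex with a nonzero field or without ties is never blocked, which excludes both obstructions. □

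**Corollary 9** *Let $G$ be connected, with $n\ge2$ and maximum degree $\Delta$, and suppose the model is not a uniform ring. Let $F$ be the set of frozen states. From every start outside $F$, the chain for $\pi_\alpha$ converges to $\pi_\alpha$ conditioned on the complement of $F$. If all chains start outside $F$, then*

$$\frac{\hat W}{W(\alpha)}\to\frac{1-\pi_\alpha(F)}{1-\pi_1(F)} .$$

*If every conditional probability of one coordinate given the others is at least $p$ under $\pi_\alpha$, then $\pi_\alpha(F)\le(1-p)^{n/\Delta}$.*

*Proof* The complement of $F$ is a component of $\Gamma$ that is closed under negation, so the first two claims follow from Theorem 2.

Let $A$ be the antisymmetric matrix with $A_{uv}=J_{uv}$ for $u<v$. Frozen states satisfy $Ax=0$. The rows in a row basis together meet every column, and each has at most $\Delta$ nonzero entries, so $\operatorname{rank}A\ge n/\Delta$. On the kernel of $A$, some $\operatorname{rank}A$ coordinates are determined by the others. Reveal these coordinates last. Each takes its required value with conditional probability at most $1-p$. □

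*Example 4.1* (Free boundary) An $L\times L$ grid with $L\ge3$ has a vertex of degree 3. With couplings $\pm1$ and no field, that vertex has no ties. So the sampler is ergodic for every update order, although all interior vertices have ties.

*Example 4.2* (Periodic boundary) For the zero-field ferromagnet on a torus of dimension at least two, the origin is not frozen, since $d_1>0$ there. So for every update order and fixed temperature, the chain started at the origin converges to a distribution within $e^{-\Omega(n)}$ of the correct one, even when the chain is reducible.

## 5 The complexity of deciding ergodicity

### 5.1 Order two

**Theorem 10** *Deciding whether the sampler is ergodic for a given history of order two is coNP-complete. This holds even when $G$ is connected and bipartite, all couplings are 1, and all fields vanish.*

The frozen states in the proof are the neighborhood balanced colorings of Freyberg and Marr (2024), whose existence is NP-complete for general graphs (Asaeedi 2024). We give a short reduction with the extra properties we need.

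*Proof* Membership in coNP follows from Corollary 8. For hardness we reduce from Set Splitting with sets of size two or three (Garey and Johnson 1979, problem SP4). This asks for signs on the elements such that every set contains both signs.

Add a fresh element to each set of size three. The question becomes whether every set can have sum zero. Next list the original elements, and for each consecutive pair add a set containing that pair and two fresh elements. These new sets can always be given sum zero.

Let $G$ have one vertex for each element and two twin vertices for each set, both adjacent to the members of that set. Number the elements first. Then $d_v(x)=\pm x_v\sum_{u\in N(v)}x_u$ for every $v$. Giving twins opposite signs blocks all element vertices. So a frozen state exists exactly when the instance can be split. The graph is connected and has a vertex of degree 4, so Corollary 8 completes the proof. □

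### 5.2 Order five

**Theorem 11** *Deciding whether the sampler is ergodic is PSPACE-complete, even for histories of order five. For such histories it is PSPACE-hard to distinguish between the following cases:*

*(a) the sampler is ergodic, so that $\hat W\to W(\alpha)$;*

*(b) with all chains started at the origin, $\hat W$ converges to at most $2^{-n}W(\alpha)$.*

Adjacency in $\Gamma$ can be tested in polynomial time, so membership in PSPACE follows from Theorem 2 and Savitch (1970). The reduction uses two lemmas.

A *flip system* consists of Boolean *data* variables, a list of rules and a *goal*. A rule $(\gamma,z)$ permits flipping $z$ when its *guard* $\gamma$ is true. Guards and the goal are conjunctions of literals, and $\gamma$ does not involve $z$.

**Lemma 12** *Given an input for a language in PSPACE, one can construct in polynomial time a flip system with the following property. If the input is in the language, every assignment can reach the goal. Otherwise the all-zero assignment cannot.*

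*Proof* Take a deterministic polynomial-space machine for the language. Define a map $\Phi$ on strings that hold a stop bit, a clock and a machine configuration. Encode these so that the zero string has stop bit 0, clock 0 and the initial configuration.

If the stop bit is 1 or the configuration accepts, $\Phi$ sets the stop bit to 1. Otherwise it advances the machine and the clock, except that it returns the zero string when the clock has expired. Invalid configurations are left unchanged while the clock advances. With a long enough clock, every orbit sets the stop bit if the machine accepts. The orbit of zero never does so if the machine rejects.

Compute $\Phi$ in place by a straight-line program of instructions $z_a:=\mathrm{NAND}(z_b,z_c)$, with $a\notin\{b,c\}$ and with every scratch variable written before it is read. Repeat the last instruction until the length $\ell\ge4$ is a power of two. Run the program in a loop, and store the index of the next instruction in a cyclic Gray code that starts at the zero word. Every assignment to the index and the program variables now has a unique successor.

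For instruction $i$, one rule permits flipping $z_a$ when the index is $i$. At most four further rules permit the one-bit change between indices $i$ and $i+1$ when $z_a=\mathrm{NAND}(z_b,z_c)$. The goal is that the index is 0 and the stop bit is 1.

Each assignment reaches its successor in at most two flips. Each flip joins an assignment to its successor, or joins two assignments with the same successor. So two assignments are connected exactly when their forward orbits meet. The orbit of a goal assignment returns to the goal every $\ell$ steps, and the lemma follows. □

Next we express conjunctions by histories. A *pattern* is a conjunction of literals on distinct Boolean variables. At a given assignment, it *releases* a variable $Y$ if it involves $Y$ and all its other literals are true.

Represent each variable $Y$ by two consecutive attributes $v,v+1$, with $Y=1$ when $x_v\ne x_{v+1}$. Thus the origin represents the all-zero assignment, and $x$ and $-x$ represent the same assignment. Put

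$$L_Y=\frac{x_v-x_{v+1}}2=q_v-q_{v+1},\qquad L_{\neg Y}=\frac{x_v+x_{v+1}}2=q_v+q_{v+1}-1.$$

Each form is $\pm1$ when its literal is true and 0 otherwise. For patterns $\rho$ with positive integer coefficients $c_\rho$, define

$$\varpi=\sum_\rho c_\rho\prod_{l\in\rho}L_l.\tag{3}$$

If the patterns have at most five literals, this gives a history of order at most five with $m\le3^5\sum_\rho c_\rho$.

**Lemma 13** *If no pattern releases $Y$, both attributes of $Y$ are blocked. If some patterns release $Y$, and no signed sum $\sum\pm c_\rho$ over those patterns vanishes, both attributes are free.*

*Proof* When an attribute of $Y$ is flipped on the round trip, every other pair is either unchanged or negated as a whole. So each form $L_l$ of another variable keeps its absolute value. The flip changes each form of $Y$ by $\pm1$. Hence $\varpi$ changes by a signed sum of the coefficients of the patterns that release $Y$. □

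A pattern can release any variable that it reads, so a rule cannot simply be used as a pattern. Instead we read its guard one literal at a time, in such a way that changing a literal while it is being read leads to a dead end.

*Proof of Theorem 11* Start from the flip system of Lemma 12.

**The tree.** For each rule $(\gamma,z)$, make a path of *door* nodes, one for each literal of $\gamma$, ending in a leaf called the *switch* for $z$. Make a similar path for the goal, ending in a plain leaf. Join these paths into one rooted tree, using plain nodes with one or three children and extra plain leaves. Arrange that every child of a node with three children is a plain node with one child.

Give each node a *register* of new variables. It has three bits if the node has three children, two bits if it has one child, and no bits if it is a leaf. An empty register counts as zero. The nonzero words of even weight correspond to the children, and a register holding such a word *points to* that child.

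An assignment is *legal* if the following hold.

- **(L1)** Each non-root node with a nonzero register is pointed to by its parent.
- **(L2)** Each door with a nonzero register has a true literal.

In a legal assignment, the pointers lead from the root to a node called the *position*. Its register is zero or has odd weight, and all registers off this path are zero.

Every violation of (L1) or (L2) is witnessed by two literals. One says that a register bit is 1. The other says that a bit of the parent's register is wrong, or that the door's literal is false. Call each of these conjunctions an *alarm*. Add one more alarm, which says that the last door on the goal path has register 11.

**The patterns.** Introduce *flag* variables $\mu_1,\dots,\mu_D$: one for each alarm, and two for each data or register variable. This fixes $n$. Table 1 lists the patterns. There $Q$ is one more than the sum of all coefficients in the first three rows, and $M=2Q+\lceil2n/\log_2\alpha\rceil$. Every pattern has at most five literals, and (3) gives a history of polynomial size.

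**Table 1** Patterns of the reduction

| Source | Pattern | Coefficient |
|---|---|---|
| Node $j$, not a switch | Its parent (if any) points to $j$, its register is zero, and its literal (if any) is true | 1 |
| Switch $j$ for $z$ | Its parent points to $j$, and $z$; the same with $\neg z$ | 1; 2 |
| Alarm | The alarm and its flag | 1 |
| Data or register variable $Y$ | $Y$ and its two flags | $Q$ |
| $1\le i<D$ | $\mu_i\wedge\mu_{i+1}$ | $M$ for odd $i$, $2M$ for even $i$ |

**States with a flag equal to 1 are all connected.** A flag occurs in at most three patterns, with distinct coefficients among $M$, $2M$ and one number in $[1,Q]$. No signed sum of a nonempty subset of these vanishes, so the attributes of a released flag are free.

Thus, once one flag is 1, the last row of Table 1 lets us set all flags to 1. Each data or register variable is then released by a pattern of coefficient $Q$, which exceeds the sum of its other coefficients. So we can put its two attributes into any standard position. We can do the same for each flag in turn, leaving it equal to 1.

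**Moves from a legal state with all flags 0.** At such a state, the last three rows of Table 1 release only the flags of true alarms.

A register bit is released by at most one pattern. Indeed, the other bits of its register determine a unique word of even weight, and only one of the two patterns of a switch has a true data literal. A data variable is released only by the position, and then by one pattern or by two with coefficients 1 and 2. By Lemma 13, the possible moves are exactly the flips of released variables.

The flips released by a node $j$ preserve legality:

- Suppose $j$ releases a bit of its own register. Then its parent (if any) points to it, its literal is true, and its children have zero registers.
- Suppose $j$ releases a bit of its parent's register. That register is within distance 1 of a word of weight 2, so it is nonzero before and after the flip. All children of the parent have zero registers.
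- Suppose $j$ releases a data variable. Then $j$ is the position and has a zero register, and no door above $j$ involves that variable.

**If the input is accepted, $\Gamma$ is connected.** It suffices to raise a flag from any state with all flags 0. If the state is illegal, some alarm is true and its flag can be raised. Otherwise we first return to the root.

A register of weight 1 at the position can be cleared by that node's own pattern. A register 111 can be changed to point to a child, which is plain. If the position is a door with a zero register and a false literal, the literal can be made true. From a node with a zero register and no false literal, we clear one bit of the parent's register and then the other. Repeating these moves makes all registers zero.

In the same way we can descend any path whose doors have true literals, flip the variable at its switch, and return. So we can carry out any sequence of permitted flips. By Lemma 12 we can reach the goal. Descending the goal path then makes its alarm true. This proves (a).

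**If the input is rejected, no flag can be raised from the origin.** Define the *restored data* of a legal state to be its data, with one exception. If the position is a door whose literal is false, we make that literal true.

A register flip released by $j$ occurs between two states in each of which the position either has a register of odd weight or is $j$ with no false literal. So the restored data equal the data before and after the flip. A data flip at a door does not change the restored data either. A data flip at a switch is permitted by the flip system, because (L2) makes the whole guard true.

Hence, until a flag is raised, every state reached from the origin is legal, and its restored data are reachable from zero in the flip system. In a legal state only the goal alarm can be true. It would imply that the restored data satisfy the goal, which Lemma 12 excludes. So all flags are 0 throughout the class of the origin.

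On that class $|\varpi|<Q$, so the limit in (2) is at most $2^n\alpha^Q$. Now take the state with $\mu_1=\mu_2=1$ and all other variables 0, choosing its attributes so that $L_{\mu_1}L_{\mu_2}=1$. It shows that $W(\alpha)\ge\alpha^{M-Q}\ge2^{2n}\alpha^Q$. This proves (b). □

### 5.3 Burn-in time

Even a proof of ergodicity gives no useful bound on the burn-in time. This is so for the first chain too, whose weights all lie within a factor $e$ of one another.

**Theorem 14** *For infinitely many $n$ there is a history of order five, with $m=n^{O(1)}$, for which the sampler is ergodic but every chain started at the origin needs $2^{\Omega(n/\log n)}$ sweeps to come within variation distance $1/2$ of its stationary distribution. For the same history, the Gibbs sampler for $\pi_{\alpha_2}$ is within variation distance $(1-e^{-5})^t$ after $t$ sweeps, from every start.*

*Proof* In Lemma 12, let $\Phi$ increment an $s$-bit counter and set the stop bit permanently on overflow. Every assignment reaches the goal, so the sampler built in Theorem 11 is ergodic. Here $\ell=O(s)$ and the guards have $O(\log s)$ literals, so $n=O(s\log s)$.

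Consider the number of instructions that an assignment needs to reach the goal. It is $\ell2^s$ for the zero assignment. It changes by at most 1 in a flip between assignments outside the goal, and it is at most $\ell$ one flip away from the goal. So every path in $\Gamma$ from the origin to a raised flag has at least $2^s-1$ edges. A sweep moves the label along at most $n$ edges. Hence all flags stay 0 for $2^{\Omega(n/\log n)}$ sweeps.

Now fix the attributes of all data and register variables. The part of (3) that involves flags has mean zero over the $4^D$ settings of the flag attributes. It vanishes on the $2^D$ settings with all flags 0. By Jensen's inequality, those settings have stationary probability at most $2^{-D}$, for every learning rate. This proves the first claim.

For the second claim, let $m_v$ be the number of sets $B_j$ that contain $v$, so that $\sum_vm_v\le5m$. The Gibbs sampler gives either value of $x_v$ probability at least $\frac12\alpha_2^{-m_v}$. One sweep therefore moves from any state to any other with probability at least $2^{-n}(1+1/m)^{-5m}\ge e^{-5}2^{-n}$. So two copies of the chain can be coupled with probability at least $e^{-5}$ in each sweep. □

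## 6 Conclusions and future work

We determined when the Metropolized Gibbs sampler for Winnow is ergodic and what it estimates otherwise. For connected Ising models other than uniform rings, the only traps are orbits of period two, and a starting state can be tested for this in linear time. For histories of order five, ergodicity is PSPACE-complete to decide and is compatible with a nearly exponential burn-in time. An implementation for Winnow should therefore use the Gibbs sampler, or randomize ties as Brügge et al. (2021) propose.

We have not settled orders three and four, where the problem is coNP-hard and lies in PSPACE. Theorem 4 does not extend to them. With coefficients 1 and 2, the patterns $Y_1\wedge Y_2\wedge Y_3$ and $Y_3\wedge Y_4\wedge Y_5$ place the unfrozen assignments 11100, 00111 and 11111 in three different classes. Also, our hardness results concern the estimated sum, and Lemma 1 chooses the threshold to suit the history. It remains open how the trapped estimates affect Winnow's mistake bound at its usual threshold.
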